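\documentclass{article}
\usepackage[top=1in, bottom=1.25in, left=1.10in, right=1.10in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Which Manifolds Admit Communication Efficient Fr\'echet Means?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for parallel inference on manifolds usually assume a starting point near a well separated minimizer. We ask when this assumption can be removed, so that $m$ machines with $n$ observations each reach the centralized excess risk $(mn)^{-1/2}$ with polylogarithmically many bits per machine. For the intrinsic Fr\'echet mean on an irreducible symmetric space of compact type, this is possible exactly on the spheres and on five further spaces: $\mathbb{RP}^2$, $\mathbb{RP}^3$, $\mathbb{CP}^2$, $SU(3)/SO(3)$ and $Sp(2)/U(2)$. On these, one round suffices. On all others, polynomially many bits per machine are necessary, with any number of rounds. We find the exact exponent on every projective space and every real Grassmannian. The results rest on a formula, sharp up to logarithmic factors, for the minimax risk of any invariant Lipschitz loss on a compact homogeneous manifold under a communication budget.
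\end{abstract}

\section{Introduction}

Directions, axes, rotations, subspaces and planar shapes are points of compact manifolds. The basic summary of such data is the Fr\'echet mean, which minimizes the average squared geodesic distance. A Euclidean mean of data held by many machines is obtained by averaging the local means. On a compact manifold no such identity is available, and the objective is not convex.

Saparbayeva, Zhang and Lin \cite{SZL} proposed a general parallel method for problems of this kind. Their analysis is local: it requires a nondegenerate, well separated minimizer and an initial estimate close to it. They tested the method on a sphere and on a Grassmannian, and remarked that the sphere might be an easy case because of a vanishing Betti number.

If one machine can identify the right basin from its own data, initialization is free. But one machine resolves differences of risk only down to $n^{-1/2}$, while the whole sample resolves them down to $(mn)^{-1/2}$. We determine the communication needed to recover this extra resolution. The main results are as follows.
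\begin{enumerate}[label=(\arabic*)]
\item For every invariant Lipschitz loss on a compact homogeneous manifold, we determine the minimax excess risk as a function of $m$, $n$ and the number of bits, up to logarithmic factors. A one-round surrogate loss method attains it, and the lower bound holds for all interactive protocols (Theorem~\ref{thm:risk}).
\item For the Fr\'echet mean on a projective space or a real Grassmannian, the centralized rate costs $\min\{n^{\gamma},m^{\gamma/(1-\gamma)}\}$ bits per machine, up to subpolynomial factors, with an explicit $\gamma$. On spheres and projective spaces $\gamma$ is determined by the mod~2 Betti numbers (Theorem~\ref{thm:rates}).
\item We classify the irreducible symmetric spaces of compact type on which polylogarithmically many bits suffice (Theorem~\ref{thm:class}).
\end{enumerate}

Section~\ref{sec:related} gives the setting and reviews earlier work. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:rates} states its rate and the matching lower bound. Section~\ref{sec:frechet} treats Fr\'echet means, and Section~\ref{sec:concl} concludes. The proofs follow the references.

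\section{Related work}\label{sec:related}

There are $m\ge2$ machines. Machine $j$ holds $X_j=(x_{1j},\dots,x_{nj})$, and all $N=mn$ observations are drawn independently from a distribution $P$ on a space $\cX$. For a loss $\ell:M\times\cX\to\R$, the local, global and population losses are
\[
\cL_j(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,x_{ij}),\qquad
\cL_N=\frac1m\sum_{j=1}^m\cL_j,\qquad
\cL^*(\theta)=\int\ell(\theta,x)\,dP(x).
\]
Building on the Euclidean methods of \cite{JLY,SSZ}, the algorithm of \cite{SZL} repeatedly minimizes
\begin{equation}\label{eq:ilea}
\cL_j(\theta)-\big\langle\mathcal R_{\bar\theta}^{-1}\theta,\ \nabla\cL_j(\bar\theta)-\nabla\cL_N(\bar\theta)\big\rangle ,
\end{equation}
where $\bar\theta$ is the current iterate and $\mathcal R$ is a retraction. The correction improves $\cL_j$ near $\bar\theta$. Later federated methods on compact manifolds, such as \cite{ZHSJ}, give convergence to stationary points.

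The closest global result is due to Sharifnassab, Salehkaleybar and Golestani \cite{SSG}. They found the optimal one-shot rate when each observation is an arbitrary Lipschitz function on a cube. That rate is a worst case over losses, so it does not decide whether a given loss is hard, and it does not cover interaction.

Factorization norms are established tools in communication complexity \cite{LS} and in noninteractive local privacy \cite{ENU}. Gopalan et al.\ \cite{GMRSW} use singular values to study two-party estimation of an expectation. Our algorithm combines a factorization with the random sign sketch of \cite{AMS}. Our lower bound follows the plan of Braverman et al.\ \cite{BGMNW}, which joins a strong data processing inequality to an inequality of Jayram \cite{Jay}; see also \cite{DS}. The data processing inequality needed here concerns a continuum of dependent alternatives, and we prove it in Lemma~\ref{lem:sdpi}.

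The integral operator of the squared distance also appears in multidimensional scaling. It is of trace class on spheres \cite{KST,LM}, and it is not on $\mathbb{RP}^d$ for odd $d>1$ \cite{MS}. The idea that curvature of the singular set of a kernel obstructs factorization appears, for indicator kernels, in \cite{PST}.

\section{Global parallel optimization on manifolds}\label{sec:alg}

We replace the inverse retraction in \eqref{eq:ilea} by a map defined on all of $M$. Split the loss, up to a negligible error, into three parts:
\[
\ell\approx\ell_1+\ell_2+\ell_3,\qquad \ell_1(\theta,x)=\langle a(\theta),\varphi(x)\rangle ,
\]
where $a$ and $\varphi$ take values in a Euclidean space. The first part is sketched, the second is estimated from a subsample, and the third is dropped.

Fix an integer $1\le b\le n$ and put
\[
B=mb,\qquad J=\min\{n,B\},\qquad n'=\max\{n,B\}.
\]
Let $\bar\varphi_j=\frac1n\sum_i\varphi(x_{ij})$. Let $I$ be the sample of machine~1 if $B\le n$, and the first $b$ observations of every machine otherwise, so that $|I|=n'$. Given independent public random sign vectors $\zeta_{jk}$, define
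\begin{equation}\label{eq:sur}
\hat\varphi=\bar\varphi_1+\frac1B\sum_{j=1}^m\sum_{k=1}^b\zeta_{jk}\langle\zeta_{jk},\bar\varphi_j-\bar\varphi_1\rangle,
\qquad
\tilde\cL(\theta)=\langle a(\theta),\hat\varphi\rangle+\frac1{n'}\sum_{x\in I}\ell_2(\theta,x).
\end{equation}
When $\ell=\ell_1+\ell_2$ and $B\le n$, the surrogate is $\cL_1(\theta)-\langle a(\theta),\bar\varphi_1-\hat\varphi\rangle$, which has the form of \eqref{eq:ilea}.

\begin{algorithm}[h]
\caption{One-round global surrogate}\label{alg}
\For{$j=2,\dots,m$}{
Machine $j$ sends the numbers $\langle\zeta_{jk},\bar\varphi_j\rangle$, $k\le b$, and its observations in $I$, each rounded to $O(\log N)$ bits\;}
Machine 1 forms $\tilde\cL$ by \eqref{eq:sur} and returns $\tilde\theta\in\arg\min_M\tilde\cL$\;
\end{algorithm}

\section{Convergence rates and their optimality}\label{sec:rates}

We work under the following conditions.
\begin{enumerate}
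\item A compact Lie group $G$ acts transitively and isometrically on each of the closed connected Riemannian manifolds $M$ and $\cX$. Both volumes are normalized to one.
\item The loss is Lipschitz, nonconstant and invariant under the simultaneous action of $G$ on its two arguments. We subtract a constant so that it has mean zero.
\item The distribution $P$ has density at most $\Lambda$, where $\Lambda\ge2$ is fixed.
\end{enumerate}
Constants, including those implicit in $\lesssim$, may depend on the spaces, the loss and $\Lambda$, but not on $(m,n,b)$.

In a \emph{protocol}, the machines write bits on a common blackboard, in any adaptive order and with shared randomness. Machine~1 then computes $\tilde\theta$ from the blackboard and its own data. Local computation is unrestricted. Define
\[
R(m,n,b)=\inf\ \sup_P\ \E\big[\cL^*(\tilde\theta)-\min_M\cL^*\big],
\]
where the infimum is over protocols that write at most $mb$ bits in total.

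For a kernel $k$ on $M\times\cX$, let $\|k\|_p$ be its $L^p$ norm. Let $\|k\|_\op$ and $\|k\|_*$ be the operator and trace norms of the integral operator $L^2(\cX)\to L^2(M)$. Write $s_1\ge s_2\ge\cdots$ for the singular values of $\ell$, and set
\begin{equation}\label{eq:K}
\cK=\cK(n,B)=\inf_{\ell=\ell_1+\ell_2+\ell_3}\left\{\frac{\|\ell_1\|_*}{\sqrt{nB}}+\frac{\|\ell_2\|_2}{\sqrt{n'}}+\|\ell_3\|_1\right\}.
\end{equation}

\begin{theorem}\label{thm:risk}
There is a constant $C$ such that, for all integers $m\ge2$ and $1\le b\le n$,
\[
R(m,n,b)\gtrsim \frac1{\sqrt N}+\frac{\cK}{\log N},
\qquad
R(m,n,Cb\log N)\lesssim\frac1{\sqrt N}+\cK\log N .
\]
Algorithm~\ref{alg} attains the upper bound. Moreover,
\begin{equation}\label{eq:sandwich}
\sum_{j\le J}s_j\ \le\ \sqrt{nB}\,\cK\ \le\ \sum_{j\le J}s_j+\Big(J\sum_{j>J}s_j^2\Big)^{1/2}.
\end{equation}
\end{theorem}

Call the loss \emph{communication efficient} if there is a constant $A$ such that $R(m,n,A\log^AN)\le AN^{-1/2}$ whenever $N$ is large enough.

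\begin{corollary}\label{cor}
The loss is communication efficient if and only if $\sum_{j\le J}s_j=(\log J)^{O(1)}$ as $J\to\infty$. In that case one round with $(\log N)^{O(1)}$ bits per machine gives excess risk $O(N^{-1/2})$ for every $P$, without condition~3.
\end{corollary}

\section{Fr\'echet means on symmetric spaces}\label{sec:frechet}

Now let $\cX=M$. The loss of an extrinsic mean under an equivariant embedding has finite rank, so it is always efficient. From here on, $\ell$ is the squared geodesic distance $d_g^2$ minus its mean, and $d=\dim M\ge2$.

\subsection{Spheres, projective spaces and Grassmannians}

Let $\Gr(\nu,r)$ be the manifold of $r$-dimensional subspaces of $\R^\nu$. All spaces carry their standard metrics. Define $\gamma$ by the following table, in which projective lines count as spheres.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$M$&$S^d$&$\mathbb{RP}^d$&$\mathbb{CP}^{d/2}$&$\mathbb{HP}^{d/4}$&$\mathbb{OP}^2$&$\Gr(\nu,r)$, $2\le r\le\nu-2$\\
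\midrule
$\gamma$&$0$&$(1-3/d)_+$&$1-4/d$&$1-6/d$&$3/8$&$1-3/(\nu-1)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:rates}
For each space in the table, uniformly over $m\ge 2$ and $C\log N\le b\le n$,
\[
R(m,n,b)=N^{-1/2+o(1)}\left(1+\sqrt{\frac{\min\{n,mb\}^{\gamma}}{b}}\right).
\]
The factor $N^{o(1)}$ can be replaced by powers of $\log N$, except possibly in the upper bound for Grassmannians.
\end{theorem}

Up to factors $N^{o(1)}$, the centralized rate therefore costs
\[
\min\{n^\gamma,\ m^{\gamma/(1-\gamma)}\}\quad\text{bits per machine.}
\]
For example, take $m=n$. On $S^{99}$, the sphere used in \cite{SZL}, the cost is polylogarithmic. On $\mathbb{RP}^{99}$, which is locally isometric to it, the cost is $n^{32/33}$, close to that of sending all the data. On Grassmannians the exponent does not depend on the dimension $r$ of the subspaces.

For a sphere or projective space, let $k$ be the largest degree below $d$ with a nonzero mod~2 Betti number. This is also the dimension of the cut locus, and the table reads $\gamma=(k-2)_+/d$. So these spaces are efficient exactly when their mod~2 Betti numbers vanish in all degrees strictly between $2$ and $d$. This gives a precise form to the remark in \cite{SZL}.

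\subsection{The classification}

\begin{theorem}\label{thm:class}
Let $M$ be an irreducible Riemannian symmetric space of compact type, simply connected or not. The Fr\'echet mean on $M$ is communication efficient if and only if $M$ is one of
\[
S^d,\qquad\mathbb{RP}^2,\qquad\mathbb{RP}^3=SO(3),\qquad\mathbb{CP}^2,\qquad SU(3)/SO(3),\qquad Sp(2)/U(2).
\]
For every other such $M$ there is $\gamma>0$ such that, when $m=n$, every protocol with worst-case excess risk $O(N^{-1/2})$ uses $\Omega(n^\gamma/\log^2n)$ bits per machine. A finite product of such spaces is efficient if and only if every factor is.
\end{theorem}

The theorem covers all simply connected compact symmetric spaces. Planar shapes with $k$ landmarks form $\mathbb{CP}^{k-2}$, so their intrinsic mean is efficient exactly when $k\le4$. In higher rank the Betti numbers no longer decide the question: $S^3\times S^5$ is efficient, while $SU(3)$, which has the same Betti numbers, is not.

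\section{Conclusion}\label{sec:concl}

Without a good starting point, the cost of a parallel Fr\'echet mean on a compact symmetric space is governed by the cut locus. Additional rounds improve the worst-case risk by at most logarithmic factors. The hard distributions are close to uniform, so the lower bounds do not conflict with local results for concentrated data.

Our constants depend on the manifold, and we do not bound local computation. In higher rank, apart from real Grassmannians, we have not shown that the positive exponents in the proof of Theorem~\ref{thm:class} are sharp. Losses without a transitive symmetry, such as the matrix completion loss of \cite{SZL}, are not covered.

\section*{Proof of Theorem \ref{thm:risk} and Corollary \ref{cor}}

Averaging a kernel over $G$ increases none of our norms. We may therefore restrict \eqref{eq:K} to invariant kernels. Every row and every column of an invariant kernel $k$ has the same distribution as $k$ itself. In particular, Schur's test gives $\|k\|_\op\le\|k\|_1$.

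Since $nB=Jn'$, truncating the singular value decomposition gives the right side of \eqref{eq:sandwich}. For an invariant decomposition, Ky Fan's inequality gives $\sum_{j\le J}s_j\le\|\ell_1\|_*+\sqrt J\|\ell_2\|_2+J\|\ell_3\|_1$, which proves the left side.

\subsection*{The upper bound}

Take an invariant decomposition of cost at most $2\cK$, and note that $\cK\lesssim1$. Move $\ell_2\mathbf 1\{|\ell_2|>n'\cK\}$, whose $L^1$ norm is at most $4\cK$, into $\ell_3$. Then
\begin{equation}\label{eq:parts}
\|\ell_1\|_*\lesssim\sqrt{nB}\,\cK,\qquad\|\ell_2\|_2\lesssim\sqrt{n'}\,\cK,\qquad\|\ell_2\|_\infty\lesssim n'\cK,\qquad\|\ell_3\|_1\lesssim\cK .
\end{equation}
Let $S$ be the heat operator $e^{\Delta/N^2}$ on $M$, followed by projection onto the eigenvalues of $-\Delta$ up to $N^4$. The projection changes the heat kernel by less than any power of $N$. Thus $S$ is uniformly bounded on every $L^p$, commutes with $G$, and has rank $N^{O(1)}$. Since $\ell$ is Lipschitz, $\|S\ell-\ell\|_\infty\lesssim1/N$.

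Replace each $\ell_i$ by $S\ell_i$. The bounds \eqref{eq:parts} persist, and each part is now $N^{O(1)}$-Lipschitz in $\theta$, hence also in $x$ by invariance. From the singular value decomposition $\ell_1=\sum_it_i\,e_i\otimes e_i'$, define $a=(\sqrt{t_i}e_i)_i$ and $\varphi=(\sqrt{t_i}e_i')_i$. The functions $|a|^2$ and $|\varphi|^2$ are diagonals of invariant kernels, so both are constant and equal to $\|\ell_1\|_*$. It follows that $\|\ell_1\|_\infty\le\|\ell_1\|_*$ and $\|\ell_3\|_\infty\lesssim1+N\cK$.

All dimensions, magnitudes and Lipschitz constants are $N^{O(1)}$. Rounding to $O(\log N)$ bits therefore costs $O(1/N)$, as does restricting a supremum over $\theta$ to a net of size $N^{O(1)}$. Let $\bar\varphi$ be the mean of the $\bar\varphi_j$, and let $P_I$ and $P_N$ denote the empirical means over $I$ and over all the data. Then
\[
\tilde\cL-\cL_N=\langle a,\hat\varphi-\bar\varphi\rangle+(P_I-P_N)\ell_2-P_N\ell_3+O(1/N).
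\]
Put $v_j=\bar\varphi_j-\bar\varphi_1$. Given the data, the first term is the mean of $B$ independent centered variables $\langle a,\zeta_{jk}\rangle\langle\zeta_{jk},v_j\rangle-\langle a,v_j\rangle$, with subexponential norms $O(|a||v_j|)$. Also $\E|v_j|^2\le2\|\ell_1\|_*/n$. Bernstein's inequality and a union bound give
\begin{equation}\label{eq:sketch}
\E\sup_\theta|\langle a,\hat\varphi-\bar\varphi\rangle|\lesssim\frac{\|\ell_1\|_*\log N}{\sqrt{nB}} .
\end{equation}
The same two tools and condition~3 give
\[
\E\sup_\theta|(P_I-P_N)\ell_2|\lesssim\|\ell_2\|_2\sqrt{\frac{\log N}{n'}}+\|\ell_2\|_\infty\frac{\log N}{n'},
\qquad
\E\sup_\theta P_N|\ell_3|\lesssim\|\ell_3\|_1+\|\ell_3\|_\infty\frac{\log N}N .
\]
Each bound is $O((\cK+1/N)\log N)$. Dudley's entropy bound gives $\E\sup|\cL_N-\cL^*|\lesssim N^{-1/2}$. The excess risk is at most $2\sup|\tilde\cL-\cL^*|$, so the upper bound follows.

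\subsection*{The lower bound}

The right side of \eqref{eq:K} is a continuous seminorm of $\ell\in L^2$. By the Hahn--Banach theorem there is a kernel $g_0$ with $\langle\ell,g_0\rangle=\cK$, $\|g_0\|_\op\le(nB)^{-1/2}$, $\|g_0\|_2\le(n')^{-1/2}$ and $\|g_0\|_\infty\le1$. Let $\eta=c_0/\log N\le1/2$, with $c_0$ a small constant. Average $g_0$ over $G$, subtract its mean, and multiply by $\eta/2$. This gives an invariant kernel $g$ of mean zero with
\begin{equation}\label{eq:g}
\langle\ell,g\rangle=\frac{\eta\cK}2,\qquad\|g\|_\op\le\frac\eta{\sqrt{nB}},\qquad\|g\|_2\le\frac\eta{\sqrt{n'}},\qquad\|g\|_\infty\le\eta .
\end{equation}

Draw $z$ uniformly from $M$, and let $P_z$ have density $1+g(z,\cdot)$. Its population loss is $H(\theta,z)=\int\ell(\theta,x)g(z,x)\,dx$. The kernel $H$ is invariant, $\int H(\theta,z)\,dz=0$, and $\|H\|_\infty\ge H(z,z)=\eta\cK/2$. After replacing $g$ by $-g$ if necessary, $\min_\theta H(\theta,z)=-\|H\|_\infty$ for every $z$.

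To bound the Bayes risk, it suffices to consider deterministic protocols. Let $\Pi$ be the transcript. Let $Q_z$ and $Q_0$ be the laws of $(\Pi,X_1)$ under $P_z$ and under the uniform distribution. Since $\int\E_{Q_0}H(\tilde\theta,z)\,dz=0$, the Bayes excess risk is at least
\begin{equation}\label{eq:bayes}
\|H\|_\infty\Big(1-2\int\mathrm{TV}(Q_z,Q_0)\,dz\Big).
\end{equation}
We will show that the integral is at most $1/4$. The main step concerns a single machine.

\begin{lemma}\label{lem:sdpi}
Let $X=(x_1,\dots,x_n)$ be uniform, let $r_z=\prod_i(1+g(z,x_i))$, and let $\Pi$ be any finite random variable jointly distributed with $X$. Then
\[
\int\E\Big(\sqrt{\E[r_z\mid\Pi]}-1\Big)^2dz\ \lesssim\ \frac{\eta^2}B\big(I(X;\Pi)\log N+1\big)+e^{-1/\eta},
\]
where $I(X;\Pi)$ is the mutual information.
\end{lemma}

\begin{proof}
\emph{Truncation.} Let $\psi(t)=e^t$ for $t\le1$ and $\psi(t)=et$ for $t>1$. This function is convex and $e$-Lipschitz. Put $\Psi_z(X)=\psi(\log r_z)$. By \eqref{eq:g}, $(1+g)^{1/\eta}\le1+g/\eta+g^2/\eta^2$, so $\E r_z^{1/\eta}\le(1+1/n)^n\le e$. Hence
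\[
\E|r_z-\Psi_z|\le\E\, r_z\mathbf 1\{r_z>e\}\le e^{2-1/\eta}.
\]
If $t\ge0$ and $t-1=\alpha+\beta$, then $(\sqrt t-1)^2\le\min\{|t-1|,|t-1|^2\}\le4\alpha^2+2|\beta|$. It therefore suffices to bound $\E\|\E[\Psi\mid\Pi]-\E\Psi\|^2$, where the norm is that of $L^2(dz)$.

\emph{Symmetrization.} Let $X'$ be a copy of $X$ and let $\varepsilon$ be uniform on $\{\pm1\}^n$, with $X'$, $\varepsilon$ and $(X,\Pi)$ independent. Define $Y=(y_i^\pm)_{i\le n}$ by $y_i^{\varepsilon_i}=x_i$ and $y_i^{-\varepsilon_i}=x_i'$. Then $Y$ consists of $2n$ independent uniform points and is independent of $\varepsilon$. Let $\kappa$ be the relative entropy of the law of $\varepsilon$ given $(Y,\Pi)$ with respect to the uniform law. Then $\kappa\le n$ and
\[
\E\kappa=I(\varepsilon;\Pi\mid Y)\le I(\varepsilon,Y;\Pi)=I(X;\Pi).
\]

Let $u=\log(1+g)$ and $u_x=u(\cdot,x)\in L^2(M)$. Define
\[
T=\frac B{4\eta^2}\sum_{i,\pm}u_{y_i^\pm}\otimes u_{y_i^\pm},\qquad W=\|T\|_\op .
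\]
Given $Y$, both $\sum_iu_{x_i}$ and $\sum_iu_{x_i'}$ are affine functions of $\varepsilon$, with Lipschitz constant at most $2\eta\sqrt{W/B}$. Fix a unit vector $w\in L^2(M)$. The function $\langle w,\Psi(X)-\Psi(X')\rangle$ is odd in $\varepsilon$, so it has mean zero. Splitting $w$ into positive and negative parts writes it as a signed sum of four convex functions, each $O(\eta\sqrt{W/B})$-Lipschitz.

We use two facts from \cite{BLM}. By Talagrand's inequality, a convex $L$-Lipschitz function of independent signs is sub-Gaussian with variance parameter $O(L^2)$. By the variational formula for entropy, a change of measure with relative entropy $\kappa$ moves the mean of such a variable by $O(L\sqrt\kappa)$. Taking the supremum over $w$ gives
\[
\big\|\E[\Psi(X)-\Psi(X')\mid Y,\Pi]\big\|^2\lesssim\eta^2W\kappa/B .
\]
Since $X'$ is independent of $\Pi$, Jensen's inequality yields $\E\|\E[\Psi\mid\Pi]-\E\Psi\|^2\lesssim\eta^2\,\E[W\kappa]/B$.

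\emph{The size of $W$.} We have $|u-g|\le g^2$. Thus $\|u_x\|\le2\eta/\sqrt B$, and Schur's test gives $\|u\|_\op\le\|g\|_\op+\|g\|_2^2\le2\eta/\sqrt{nB}$. So $T$ is a sum of $2n$ independent positive operators of trace at most one, and $\|\E T\|_\op\le2$.

For every finite dimensional compression of such a sum, $\E\tr e^T\le\tr e^{(e-1)\E T}$ \cite[Lemmas 3.4 and 5.8]{Tro}. Subtracting the dimension from both sides and passing to the limit gives $\E e^W-1\lesssim\tr\E T\le2n$. Therefore
\[
\E[W\kappa]\le4\log N\cdot I(X;\Pi)+n\,\E\big[W\mathbf 1\{W>4\log N\}\big]\lesssim I(X;\Pi)\log N+1 .\qedhere
\]
\end{proof}

For a set $U$ of machines, let $\pi_U$ be the law of $\Pi$ when the machines in $U$ sample from $P_z$ and the others sample uniformly. Put $v_U=\sqrt{\pi_U}$, a unit vector indexed by transcripts. We need Jayram's inequality \cite{Jay}:
\begin{equation}\label{eq:jay}
|v_U-v_\emptyset|^2\le4\sum_{j\in U}|v_{\{j\}}-v_\emptyset|^2 .
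\end{equation}
Here is its proof. The inputs producing a given transcript form a product set. So for disjoint $U,U'$ we have $\pi_U\pi_{U'}=\pi_{U\cup U'}\pi_\emptyset$, and hence $|v_U-v_{U'}|=|v_{U\cup U'}-v_\emptyset|$. Given $t=2^k$ disjoint sets, some possibly empty, we have $\sum_{i<j}|v_{U_i}-v_{U_j}|^2\le t\sum_i|v_{U_i}-v_\emptyset|^2$. Merging them along a random perfect matching thus multiplies $\sum_i|v_{U_i}-v_\emptyset|^2$ by at most $t/(t-1)$ in expectation. Iterate, and use $\prod_{k\ge1}(1-2^{-k})^{-1}<4$.

Replacing the sample of machine~1 by a uniform one costs at most $\frac12\sqrt{(1+\|g\|_2^2)^n-1}\le\eta$ in total variation. After this replacement, the product structure shows that the law of $X_1$ given $\Pi$ is the same as under $Q_0$. Hence
\[
\mathrm{TV}(Q_z,Q_0)\le\eta+|v_{\{2,\dots,m\}}-v_\emptyset| .
\]
Under uniform sampling, $\int|v_{\{j\}}-v_\emptyset|^2dz$ is the left side of Lemma~\ref{lem:sdpi} with $X=X_j$. Independence gives $\sum_jI(X_j;\Pi)\le B$. Since $m\le B$, \eqref{eq:jay} yields
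\[
\int|v_{\{2,\dots,m\}}-v_\emptyset|^2dz\lesssim\eta^2\log N+me^{-1/\eta}\lesssim c_0^2+N^{1-1/c_0}.
\]
For small $c_0$, the quantity \eqref{eq:bayes} is therefore at least $\eta\cK/4$.

To obtain the term $N^{-1/2}$, use \eqref{eq:bayes} with $g=\pm c_0\ell/\sqrt N$. Then $\|H\|_\infty\ge c_0\|\ell\|_2^2/\sqrt N$, while the law of the entire sample is within $O(c_0)$ of uniform. This proves Theorem~\ref{thm:risk}. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
If the loss is efficient, take $m=n$ large and $b=\lceil A\log^AN\rceil$. Theorem~\ref{thm:risk} gives $\sum_{j\le n}s_j\le\sqrt{Nb}\,\cK\lesssim\sqrt b\log N$. Conversely, run the algorithm with $\ell_1=S\ell$ and $\ell_2=\ell_3=0$, sending no observations. Then $\|\ell_1\|_*\le\sum_{j\le N^{O(1)}}s_j$ is polylogarithmic. The bound \eqref{eq:sketch} uses neither condition~3 nor $b\le n$, and it is $O(N^{-1/2})$ once $b\ge\|\ell_1\|_*^2\log^2N$.
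\end{proof}

\section*{Proof of Theorem \ref{thm:rates}}

Write $M=G/K$, where $K$ fixes the point $o$, and let $f=d_g^2(o,\cdot)$. The next lemma turns a singularity of $f$ into a lower bound on $\cK$.

\begin{lemma}\label{lem:cut}
Suppose that near a point $y_0$ we have $f=f_0+\Omega\circ F$, where:
\begin{enumerate}[label=(\alph*)]
\item $f_0$ is smooth, and $F$ is a submersion to $\R^c$ with $F(y_0)=0$;
\item the set $Z=\{F=0\}$ is locally $K$-invariant;
\item $\Omega$ is continuous and positively homogeneous of degree one, and the support of its Fourier transform contains some $\omega_0\ne0$.
\end{enumerate}
Let $\mathfrak n$ be the conormal space of $Z$ at $y_0$, let $\xi=d(\omega_0\cdot F)_{y_0}$, and let $\mathfrak k_0$ be the isotropy algebra of $y_0$. If $p$ is an integer with $c\le p\le\dim(\mathfrak n+\mathfrak k_0\xi)$, then
\[
\cK(n,B)\gtrsim\sqrt{J^{\,1-(c+2)/p}/(nB)} .
\]
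\end{lemma}

\begin{proof}
For $x$ near $o$, choose $\tau_x\in G$ smoothly, with $\tau_xo=x$ and $\tau_o$ the identity. Put $\Phi(x,y)=F(\tau_x^{-1}y)$. Near $(o,y_0)$, the loss is a smooth function plus $\Omega\circ\Phi$, and $\{\Phi=0\}$ is locally $G$-invariant. The derivative $\Phi_y$ is onto. By invariance and transitivity, so is $\Phi_x$.

For $A\in\mathfrak k_0$, let $x(t)=e^{tA}o$. By invariance, $\Phi(x(t),y_0)=0$ and $e^{tA}\xi$ is conormal to $\{\Phi(x(t),\cdot)=0\}$ at $y_0$. So $e^{tA}\xi=\omega(t)\cdot\Phi_y(x(t),y_0)$ with $\omega(0)=\omega_0$. Differentiating gives
\[
A\xi\equiv(\omega_0\cdot\Phi)_{xy}(\dot x,\cdot)\pmod{\mathfrak n},\qquad\dot x\in\ker\Phi_x .
\]
Thus $(\omega_0\cdot\Phi)_{xy}$ has rank at least $p-c$ on $\ker\Phi_x\times\ker\Phi_y$. We can therefore choose coordinates $x=(x',x'')$ and $y=(y',y'')$, with $x',y'\in\R^p$, such that
\[
\det\begin{pmatrix}0&\Phi_{y'}\\ \Phi_{x'}^{\top}&(\omega\cdot\Phi)_{x'y'}\end{pmatrix}\ne0
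\]
near $(o,y_0)$ and for $\omega$ in a cone around $\omega_0$.

This is the condition that the phase $\omega\cdot\Phi$ defines a local canonical graph. H\"ormander's theorem \cite[\S4.3]{Hor} then states that a kernel $\int e^{i\omega\cdot\Phi}\mathsf a\,d\omega$ is bounded on $L^2(\R^p)$ whenever $\mathsf a$ is a symbol of order $(p-c)/2$ supported in this region. The bound is uniform over bounded sets of symbols and over the parameters $x'',y''$.

By (c), there is a Schwartz function $\psi$ with $\int\Omega\psi\ne0$ whose Fourier transform is supported near $\omega_0$. Let $\chi\ge0$ be a cutoff with small support and $\chi(o,y_0)>0$, and set
\[
g(x,y)=\chi\,\psi(\lambda\Phi)=(2\pi\lambda)^{-c}\int e^{i\omega\cdot\Phi}\chi\,\hat\psi(\omega/\lambda)\,d\omega .
\]
Applying the theorem and integrating over $x'',y''$ gives $\|g\|_\op\lesssim\lambda^{-(p+c)/2}$. Also $\|g\|_2\lesssim\lambda^{-c/2}$ and $\|g\|_\infty\lesssim1$.

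To evaluate $\int\ell g$, use $\Phi$ as $c$ of the coordinates. The smooth part contributes less than any power of $\lambda$, since all moments of $\psi$ vanish. By homogeneity, the other part is $\lambda^{-1-c}(w\int\Omega\psi+o(1))$ for some $w>0$. Take $\lambda=\lambda_0J^{1/p}$, with $\lambda_0$ a large constant. Then
\[
\cK\ge\frac{|\int\ell g|}{\max\{\sqrt{nB}\|g\|_\op,\ \sqrt{n'}\|g\|_2,\ \|g\|_\infty\}}\gtrsim\frac{\lambda^{-1-c}}{\sqrt{n'}\,\lambda^{-c/2}},
\]
which is the claim because $n'=nB/J$.
\end{proof}

For the upper bounds we will prove
\begin{equation}\label{eq:tail}
\sum_{j>J}s_j^2\lesssim J^{-(c+2)/p}\qquad\text{for all }J\ge1,
\end{equation}
with an additional factor $J^{\epsilon}$, for every $\epsilon>0$, on Grassmannians. This implies $s_j^2\lesssim j^{-1-(c+2)/p}$. By \eqref{eq:sandwich}, $\sqrt{nB}\,\cK\lesssim J^{\gamma/2}\log(2J)$ with $\gamma=(1-(c+2)/p)_+$, again up to $J^\epsilon$ on Grassmannians. Theorem~\ref{thm:rates} then follows from Lemma~\ref{lem:cut} and Theorem~\ref{thm:risk}, whose upper bound is applied with $\lfloor b/(C\log N)\rfloor$ in place of $b$.

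\subsection*{Spheres and projective spaces}

The cut locus $Z$ of $o$ is a smooth submanifold. Its codimension is $c=d$ on the sphere, and $c=1,2,4,8$ on the real, complex, quaternionic and octonionic projective spaces. We have $f=(\operatorname{diam}M-\dist(\cdot,Z))^2$. The Fourier transform of $|z|$ on $\R^c$ is a nonzero multiple of $|\omega|^{-c-1}$ away from $0$, and the isotropy group is transitive on directions. So Lemma~\ref{lem:cut} applies with $p=d$.

Smoothing $\dist(\cdot,Z)$ within distance $h$ of $Z$ gives a function $f_h$ with $\|f-f_h\|_2^2\lesssim h^{c+2}$ and $|\Delta^kf_h|\lesssim(h+\dist(\cdot,Z))^{1-2k}$ for $k\ge1$. For large $k$, $\|\Delta^kf_h\|_2^2\lesssim h^{c+2-4k}$. The part of $f$ in eigenvalues of $-\Delta$ above $h^{-2}$ therefore has squared norm $O(h^{c+2})$. The remaining eigenspaces have total dimension $O(h^{-d})$, which proves \eqref{eq:tail}.

\subsection*{Grassmannians}

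We may assume $2\le r\le\nu/2$. Represent a variable subspace and the base point by orthonormal frames $U$ and $V$. Let $\sigma_1\le\dots\le\sigma_r$ be the singular values of $A=U^\top V$, so that $f=\sum_i\arccos^2\sigma_i$.

Near a point with $0=\sigma_1<\sigma_2$, the function $f$ is a smooth function minus $\pi|F|$, where $F=\arcsin(\det A/\prod_{i\ge2}\sigma_i)$. The conormal line of $\{\det A=0\}$ is spanned by an $r\times(\nu-r)$ matrix of rank one, and such matrices form a cone of dimension $\nu-1$. So Lemma~\ref{lem:cut} applies with $c=1$ and $p=\nu-1$. It remains to prove \eqref{eq:tail}.

We recall the following facts \cite{JC}. The $\sigma_i$ have joint density proportional to $\prod_{i<j}(\sigma_j^2-\sigma_i^2)\prod_i(1-\sigma_i^2)^{(\nu-2r-1)/2}$. Under $O(\nu)$, the space $L^2(M)$ is a multiplicity free sum of modules $V_\mu$ with highest weights $2\mu$, where $\mu_1\ge\dots\ge\mu_r\ge0$. The loss acts on each $V_\mu$ as a scalar. For $\mu\neq0$, its squared singular values there sum to $\|f_\mu\|_2^2$, where $f_\mu$ is the component of $f$ in $V_\mu$.

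We also use two standard rules for tensor products. First, multiplication by a function whose components have $\mu_1\le t$ changes each index by at most $t$. Second, a product of two functions whose components have $\mu_2=0$ has only components with $\mu_3=0$.

\emph{Step 1: only two indices can be large.} For $s>0$, let $q_s=\prod_i(s+\sigma_i^2)^{-1/2}$. This is the mean of $(s+|V^\top u|^2)^{-r/2}$ over unit vectors $u$ in the span of $U$. It thus lies in an equivariant image of $L^2(S^{\nu-1})$, so its components have $\mu_2=0$. The function $q_s^{-2}=\det(s+AA^\top)$ is a sum of matrix coefficients of the modules $\bigwedge^k\R^\nu\otimes\bigwedge^k\R^\nu$, so its components have $\mu_1\le1$. Now
\[
|\det A|=\lim_{s\to0}q_s\cdot q_s^{-2},\qquad\sum_i\frac1{s+\sigma_i^2}=-2\,q_s\cdot\partial_sq_s\cdot q_s^{-2}.
\]
Hence $|\det A|$ has only components with $\mu_2\le1$, as is known from \cite{AB}, and the second function has only components with $\mu_3\le1$. The functions $x\mapsto1/(s+x)$ span a dense subspace of $C[0,1]$. So $f_\mu=0$ unless $\mu_3\le1$.

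For dyadic $\lambda\ge1$ and $1\le\tau\le2\lambda$, let $\Pi_{\lambda\tau}$ project onto the modules with $\lambda\le\mu_1<2\lambda$, $\tau\le1+\mu_2<2\tau$ and $\mu_3\le1$. Weyl's formula bounds the dimension of each by $O(\lambda^{\nu-2}\tau^{\nu-4})$. Therefore
\begin{equation}\label{eq:rank}
\operatorname{rank}\Pi_{\lambda\tau}\lesssim\lambda^{\nu-1}\tau^{\nu-3}.
\end{equation}

\emph{Step 2: the singularity where $\sigma_2$ is not small.} For $t\ge8$, take a cutoff $\chi_t$ equal to one on $\{\sigma_2\le1/t\}$ and supported in $\{\sigma_2\le3/t\}$, with $|\nabla^k\chi_t|\lesssim_kt^k$. It exists because $\sigma_2$ is Lipschitz. We claim that
\begin{equation}\label{eq:split}
(1-\chi_t)f=f_1+|\det A|\,f_2,\qquad|\nabla^kf_1|+|\nabla^kf_2|\lesssim_kt^{k+r}.
\end{equation}
The $\pm\sigma_i$ are the eigenvalues of the symmetric matrix $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, which is analytic in local frames. Consider a cluster of eigenvalues separated from the others by a gap of order $1/t$. By holomorphic functional calculus, symmetric holomorphic functions of the cluster extend to a complex ball of radius comparable to $1/t$, so Cauchy's estimates apply to them. Note that $\arccos^2$ is holomorphic off $(-\infty,-1]$.

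Fix a point with $\sigma_2\ge1/t$. If $\sigma_1\ge1/(2t)$, use the cluster $\{\sigma_1,\dots,\sigma_r\}$ and take $f_2=0$ locally. Otherwise use the clusters $\{\pm\sigma_1\}$ and $\{\sigma_2,\dots,\sigma_r\}$, together with
\[
\arccos^2\sigma_1=E_0(\sigma_1^2)+|\det A|\,\frac{E_1(\sigma_1^2)}{\sigma_2\cdots\sigma_r},
\]
where $E_0$ and $E_1$ are holomorphic in the unit disc. A partition of unity at scale $1/t$ proves \eqref{eq:split}. The same argument gives $|\nabla^kf|\lesssim_k\sigma_1^{-k}$.

\emph{Step 3: the mass of a block.} Fix a small $\epsilon>0$ and let $h=\lambda^{\epsilon-1}$. Call a term negligible if it is smaller than every power of $\lambda$. Mollifying the Lipschitz function $f$ near $\{\sigma_1=0\}$ gives $f_h$ with
\[
f_h=f\ \text{ on }\{\sigma_1\ge3h\},\qquad|f-f_h|\lesssim h,\qquad|\nabla^kf_h|\lesssim_kh^{-k}.
\]
Since $\lambda h=\lambda^\epsilon$, the term $\Pi_{\lambda\tau}f_h$ is negligible. So $\|\Pi_{\lambda\tau}f\|_2^2\lesssim h^3$ for every $\tau$.

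If $\tau\ge8\lambda^\epsilon$, put $t=\tau\lambda^{-\epsilon}\le2/h$. In \eqref{eq:split}, the components of $f_1$ and $f_2$ with $\mu_1>\tau/4$ are negligible. By Step~1, the other components contribute only to $\mu_2\le1+\tau/4<\tau-1$. Thus $\Pi_{\lambda\tau}((1-\chi_t)f)$ is negligible. So is $\Pi_{\lambda\tau}(\chi_tf_h)$, by the derivative bounds. Up to negligible terms, the density of the $\sigma_i$ now gives
\[
\|\Pi_{\lambda\tau}f\|_2^2\le\|\chi_t(f-f_h)\|_2^2\lesssim h^2\operatorname{vol}\{\sigma_1\le3h,\ \sigma_2\le3/t\}\lesssim h^3t^{-3}.
\]
In both ranges of $\tau$ we obtain $\|\Pi_{\lambda\tau}f\|_2^2\lesssim\lambda^{6\epsilon}(\lambda\tau)^{-3}$.

Keep the blocks with $\lambda\tau\le L$. By \eqref{eq:rank}, their total rank is $O(L^{\nu-1})$. The other blocks have total squared norm $O(L^{-3+7\epsilon})$. This proves \eqref{eq:tail} with an arbitrarily small loss in the exponent. \qed

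\section*{Proof of Theorem \ref{thm:class}}

We recall the structure theory from \cite[Ch.~VII and X]{Hel1} and \cite{Sak}. Let $\mathfrak a\subset\mathfrak p=T_oM$ be a maximal flat subspace, with restricted roots $\alpha$ and root spaces $\mathfrak p_\alpha$ of dimension $m_\alpha$. We identify roots with vectors of $\mathfrak a$. The $K$-orbit of $\xi\in\mathfrak a$ is orthogonal to $\mathfrak a$ and has dimension $\sum m_\alpha$, summed over the positive roots with $\alpha(\xi)\ne0$.

Reflections in the hyperplanes $\alpha\in\pi\Z$ generate the affine Weyl group. Let $\Gamma_0$ be the orbit of $0$ under this group, and let $\Gamma=\{H\in\mathfrak a:\Exp H=o\}$. Then
\[
\Gamma_0\subset\Gamma\subset\Gamma_1=\{H:\alpha(H)\in\pi\Z\text{ for all }\alpha\},\qquad f(\Exp H)=\dist(H,\Gamma)^2 .
\]
The space is simply connected exactly when $\Gamma=\Gamma_0$. In that case $f(\Exp H)=|H|^2$ on the alcove, which is the part of the closed Weyl chamber where the highest root $\delta$ is at most $\pi$.

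At $y_0=\Exp H_0$, parallel transport identifies the normal space of the $K$-orbit with $\mathfrak a\oplus\bigoplus_{\alpha(H_0)\in\pi\Z}\mathfrak p_\alpha$. The identity component of the stabilizer acts on it as an isotropy representation with these roots. Suppose $M$ is simply connected and $H_0$ is in the alcove. Then every small normal vector $Y$ is conjugate to some $Y'\in\mathfrak a$ with $H_0+Y'$ in the alcove, and
\begin{equation}\label{eq:slice}
f(\Exp_{y_0}Y)=|H_0|^2+|Y|^2+2\langle H_0,Y'\rangle .
\end{equation}

For each space outside the list, we apply Lemma~\ref{lem:cut} with $p-c>2$. Theorem~\ref{thm:risk} then gives the stated lower bound, with $\gamma=1-(c+2)/p>0$.

\subsection*{Simply connected spaces outside the list}

Take $H_0$ in the relative interior of the wall $\delta=\pi$. The normal space is $\delta^\perp\oplus E$, where $E=\R\delta\oplus\mathfrak p_\delta$. For $Y=(t,z)$ we have $Y'=t-|z|\delta/|\delta|$. By \eqref{eq:slice}, $f$ is a smooth function minus $2\pi|z|/|\delta|$. So Lemma~\ref{lem:cut} applies with $c=1+m_\delta$, with $\xi=\delta$, and with
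\[
p-c=\sum_{\alpha>0,\ \alpha\ne\delta,\ \langle\alpha,\delta\rangle\ne0}m_\alpha .
\]
The sum has at least three terms in rank at least three, and also for the root systems $G_2$ and $BC_2$. For $A_2$ it is twice the common multiplicity, which exceeds $2$ except on $SU(3)/SO(3)$. For $C_2$ it is twice the multiplicity of the short roots, which exceeds $2$ except on $Sp(2)/U(2)$. In rank one it is the dimension of the cut locus, which exceeds $2$ except on spheres and $\mathbb{CP}^2$.

\subsection*{Other spaces outside the list}

Let $\Gamma\ne\Gamma_0$. The lattice vectors defining the facets of the Voronoi cell generate $\Gamma$, so one of them, $\xi$, is not in $\Gamma_0$. Its facet does not lie in a hyperplane $\alpha\in\pi\Z$, since reflection in that hyperplane would send $0$ to $\xi$.

At a generic point of the facet, $H$ is therefore a smooth local coordinate transverse to the $K$-orbits. There $f=\min\{|H|^2,|H-\xi|^2\}$, which is a smooth function minus $|\langle H,\xi\rangle-|\xi|^2/2|$. Lemma~\ref{lem:cut} applies with $c=1$ and $p-c=\dim K\xi$.

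By irreducibility, the roots not orthogonal to $\xi$ span $\mathfrak a$. In rank two, at most one line of roots is orthogonal to $\xi$. So $\dim K\xi>2$ unless $M$ is $\mathbb{RP}^2$, is $\mathbb{RP}^3$, or has type $A_2$ with multiplicity one.

In the last case $\Gamma=\Gamma_1$, because $\Gamma_1/\Gamma_0$ has order three. The alcove is an equilateral triangle with vertices in $\Gamma$. Near its center $H_0$, the function $f$ is a smooth function plus $\Omega(H-H_0)$, where $\Omega$ is the minimum of three linear forms. Let $e_1,e_2,e_3$ be the directions of the rays along which $\Omega$ is not smooth. Then $\partial_{e_1}\partial_{e_2}\Omega$ is a nonzero multiple of length measure on the third ray. So $\partial_{e_1}\partial_{e_2}\partial_{e_3}\Omega$ is a nonzero point mass, and $\hat\Omega$ has full support. Choosing $\omega_0$ regular, we can apply Lemma~\ref{lem:cut} with $c=2$ and $p=5$.

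\subsection*{The spaces in the list}

For $S^d$, $\mathbb{RP}^2$, $\mathbb{RP}^3$ and $\mathbb{CP}^2$ we have $c+2\ge d$. So \eqref{eq:tail} gives $s_j\lesssim1/j$, and Corollary~\ref{cor} applies.

There remain $SU(3)/SO(3)$, of type $A_2$ and dimension $5$, and $Sp(2)/U(2)$, of type $C_2$ and dimension $6$. All multiplicities are one. We find an invariant operator of order above two which, like the Laplacian, nearly maps $f$ into $L^2$.

\emph{The cut locus.} Let $Z$ be the cut locus, and call its points in $\Exp\Gamma_1$ \emph{vertices}. By \eqref{eq:slice}, near any other point of $Z$ there are coordinates $(z,t)$, with $z\in\R^2$, in which $Z=\{z=0\}$ and $f$ is a smooth function plus a multiple of $|z|$. This includes the end of the $C_2$ wall that is not in $\Gamma_1$. There the relevant roots are $\delta$ and a long root orthogonal to both $\delta$ and $H_0$, and the latter does not contribute to $\langle H_0,Y'\rangle$. In normal coordinates at a vertex, $Z$ is a cone, and $f$ is a smooth function plus a function homogeneous of degree one.

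\emph{The operator.} Use standard coordinates on $\mathfrak a$. For $A_2$, let $q(x)=x_1x_2x_3$ on the plane $\sum x_i=0$. For $C_2$, let $q(x)=x_1^2x_2^2$. Each polynomial is Weyl invariant and vanishes at $\delta$. Let $\rho$ be half the sum of the positive roots. By the Harish-Chandra isomorphism \cite[Ch.~II]{Hel2}, there is an invariant differential operator $D$ of order $k=\deg q$ that acts as $q(\mu+\rho)$ on the spherical module $V_\mu$ of highest weight $\mu$. Its principal symbol is the invariant extension of $q$. Every conormal vector of $Z$ is conjugate to a multiple of $\delta$, so the symbol vanishes on the conormal bundle.

We claim that in the coordinates $(z,t)$, every term of $D$ with $j\ge3$ derivatives in $z$ has a coefficient of size $O(|z|^{j-2})$. For $A_2$, this is exactly the vanishing of the symbol.

For $C_2$, the symbol is nonnegative, so it vanishes to second order on the conormal bundle. Let $a^{ijuv}$ be its symmetric coefficient tensor. Entries with four $z$-indices are then $O(|z|^2)$, and entries with three are $O(|z|)$. The claim therefore holds for $D_0=w^{-1}\sum\partial_i\partial_j\,w\,a^{ijuv}\partial_u\partial_v$, where $w$ is the volume density. The operator $D$ is real and formally self-adjoint, because its eigenvalues are real and each $V_\mu$ is closed under conjugation. So $D-D_0$ is real, self-adjoint and of order at most three. Such an operator has order at most two, which proves the claim.

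\emph{The size of $Df$.} Away from the vertices, the claim expresses $Df$ as a sum of smooth multiples of distributions homogeneous in $z$ of degree at least $-1$. On $\R^2$ these are locally integrable functions, so $|Df|\lesssim1/|z|$.

At distance $\varrho$ from a vertex, rescale the annulus to unit size. The rescaled operators $\varrho^kD$ have uniformly smooth coefficients and satisfy the same hypotheses with respect to the same cone. Hence
\[
|Df|\lesssim\frac{\varrho^{2-k}}{\dist(\cdot,Z)} .
\]
The distribution $Df$ has no part supported at a vertex, since cutting off the homogeneous part of $f$ at radius $h$ changes its pairing with a test function by $O(h^{1-k+d})$.

For $1\le s<2$, an annulus contributes $O(\varrho^{\,d-s(k-1)}/(2-s))$ to $\int|Df|^s$. In both cases $d\ge2(k-1)$. Summing over dyadic $\varrho$, and treating $\Delta$ in the same way, gives
\[
\|Df\|_s+\|\Delta f\|_s\lesssim(2-s)^{-2}.
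\]
Projection onto $|\mu|\le\lambda$ maps $L^s$ to $L^2$ with norm $O(\lambda^{d(1/s-1/2)})$. Choose $2-s=1/\log\lambda$, and write $x=\mu+\rho$. We obtain
\begin{equation}\label{eq:weighted}
\sum_{|\mu|\le\lambda}\big(|x|^4+q(x)^2\big)\|f_\mu\|_2^2\lesssim\log^4\lambda .
\end{equation}

\emph{The singular values.} For $A_2$, order the coordinates as $x_1>x_2>x_3$. Weyl's formula gives $\dim V_\mu\lesssim|x|^3$, and $q(x)^2\asymp|x|^4x_2^2$. For $C_2$, with $x_1>x_2>0$, it gives $\dim V_\mu\lesssim x_1^3x_2$, and $q(x)^2=x_1^4x_2^4$. In both cases
\[
\sum_{|\mu|\le\lambda}\frac{\dim V_\mu}{|x|^4+q(x)^2}\lesssim\sum_{|\mu|\le\lambda}\frac1{|x|(1+x_2^2)}\lesssim\log\lambda .
\]
The trace norm of the loss on these modules is at most $\sum_{|\mu|\le\lambda}\sqrt{\dim V_\mu}\,\|f_\mu\|_2$. By \eqref{eq:weighted} and the Cauchy--Schwarz inequality, this is $O(\log^{5/2}\lambda)$. The rest of the loss has $L^2$ norm $O(1/\lambda)$, because $f$ is Lipschitz. Taking $\lambda=J$ gives $\sum_{j\le J}s_j\lesssim\log^{5/2}J$. By Corollary~\ref{cor}, both spaces are efficient.

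Finally, on a product the centered loss is the sum of the centered losses of the factors. Its nonzero singular values are those of the factors taken together. The statement about products follows from Corollary~\ref{cor}. \qed

\end{document}
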